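# Errors Cancel: $d^{1/3}$ mixing for Metropolis-adjusted kinetic Langevin Monte Carlo without a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study OBABO with a fixed step size and friction $2\sqrt m$, adjusted with Neal's non-reversibly updated uniform. Existing accelerated mixing bounds for this chain require a Lipschitz Hessian. We remove that assumption. Let $U$ be convex with $\nabla^2U\preceq LI$, let $e^{-U}$ have spectral gap at least $m$, and put $\kappa=L/m$. From a warm start the chain mixes in $\tilde O(\kappa^{2/3}d^{1/3}+\kappa^{3/4}d^{1/4})$ gradient evaluations, with polylogarithmic dependence on the accuracy. Even for Hessians that are Lipschitz in operator norm, the dimension exponents known before were $3/4$ (Bou-Rabee) and $1/2$ (Oberdörster). The main step is a square-root cancellation estimate for the energy errors of velocity Verlet, which we derive from a dimension-free velocity averaging lemma. With an unadjusted burn-in and a larger power of $\kappa$, the exponent $1/3$ holds from every starting point when $U$ is strongly convex.

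## 1. Introduction

Let $U:\mathbb R^d\to\mathbb R$ be $m$-strongly convex with an $L$-Lipschitz gradient. Kinetic Langevin dynamics relaxes in time of order $m^{-1/2}$ [CLW23]. This takes $\sqrt\kappa/\bar h$ velocity Verlet steps of size $h$, where $\bar h=h\sqrt L$. At equilibrium one step changes the energy by about $\bar h^2\sqrt d$ in the worst case. If these errors are added in absolute value, a Metropolis adjustment leads to the cost $\kappa\sqrt d$, the same as for MALA [WSC22].

Bou-Rabee [BR26a] and then Oberdörster [Obe26] did better by assuming a Lipschitz Hessian, which makes each error a telescoping difference plus a small remainder. As explained in [BR26a, Sections 1.4 and 8], that argument fails without the assumption, and a replacement would have to control the largest partial sum of the signed errors. We prove such a bound.

### 1.1. The sampler and the main result

The sampler is that of [BR26a], unchanged. A threshold $\ell\sim\mathrm{Exp}(1)$ is drawn once per epoch, and the energy error of each accepted move is subtracted from it [Nea20].

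The table compares warm-start gradient costs up to logarithms. Here $l_H$ and $l_F$ are the Lipschitz constants of $\nabla^2U$ in operator and Frobenius norm, divided by $m^{3/2}$.

| Result | Lipschitz Hessian | Cost |
|---|---|---|
| [BR26a] | operator norm | $\sqrt{\kappa d}+\sqrt{l_H}\,d^{3/4}$ |
| [Obe26] | Frobenius norm | $(\sqrt\kappa+\sqrt{l_F})\,d^{1/4}$ |
| [Obe26], using $l_F\le\sqrt d\,l_H$ | operator norm | $\sqrt\kappa\,d^{1/4}+\sqrt{l_H}\,d^{1/2}$ |
| Theorem 1 | **not assumed** | $\kappa^{2/3}d^{1/3}+\kappa^{3/4}d^{1/4}$ |

For $d\ge\kappa$ our bound is of order $\sqrt{\kappa d}\,(\kappa/d)^{1/6}$. It then removes the second term of [BR26a] and lowers the first. When $l_H\asymp\kappa^{3/2}$, it is smaller than both operator-norm bounds by at least the factor $d^{1/6}$, for every $\kappa$.

The hidden factor is a fixed power of $\log(\kappa dM_2/\varepsilon)$, where $M_2$ is the $L^2$ warmness. So Theorem 1 does not supersede [BR26a] for Gaussian starts, where $\log M_2$ is at least of order $d$. Cold starts are treated by a burn-in in Corollary 2.2.

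### 1.2. Ingredients of the proof

*(a) Velocity averaging.* Under free transport, a position derivative can be traded for a velocity derivative divided by the elapsed time. Proposition 3.1 carries this out for OBABO using only a bound on $\nabla^2U$.

*(b) The energy error as a divergence.* Up to a negligible remainder, the energy error is a time average of a position divergence and a function, where the vector field and the function have size $\bar h^3\sqrt d$ (Lemma 4.2). This is one power of $\bar h$ smaller than the error itself.

*(c) A bootstrap.* By time reversal, the unadjusted chain stays nearly stationary while its accumulated error is small. Near stationarity, (a) and (b) show that the accumulated error is small. We close this loop by doubling the time horizon.

*(d) Discrete $L^2$ hypocoercivity.* If $\bar h^2\sqrt d$ and the accumulated error are small, one epoch halves the $L^2$ distance of a bounded density from equilibrium, up to a negligible term (Proposition 5.2).

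Ingredients (a) to (c) give Theorem 2: the error accumulated in $n$ steps is $\tilde O(\bar h^2\sqrt d\,(\sqrt n+n\bar h))$. Making this small for $n\asymp\sqrt\kappa/\bar h$ fixes the step size, and (d) then gives Theorem 1.

### 1.3. Relation to the literature

*Metropolis-adjusted kinetic samplers.* The closest works are [BR26a] and [Obe26]. The bounds for adjusted HMC in [CGJ23, BR26b] also use a Lipschitz Hessian. Without one, fixed-step randomized HMC can require $\kappa^{2/3}$ gradients up to logarithms [BR26b, Theorem 2]. We know of no earlier published bound with dimension exponent below $1/2$ for a Metropolis-adjusted fixed-step integrator under Hessian bounds alone.

*Other samplers.* Path-space rejection sampling attains $\tilde O(\kappa^{2/3}d^{1/3})$ by evaluating gradients at random times [CCRZ26]. Here the time grid is deterministic. Proximal methods attain $\tilde O(\sqrt\kappa\,d^{1/4})$ from a warm start [CCLZ26, YGC26], and subpolynomial query bounds in $d$ are known for well-conditioned targets [Ope26]. Our result improves the guarantee for this Metropolis chain. It is not a record among all algorithms.

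*Techniques.* Velocity averaging goes back to [GLPS88], and we prove our version with adapted path variations in the manner of Bismut [Bis84]. The size $\bar h^2\sqrt d$ of one energy error is known from [WSC22]. The time-reversal identity is the fluctuation relation for shadow work [SCC13]. The corrector in (d) is that of [DMS15], in the form shown to give the rate $\sqrt m$ in [FLL26]. The burn-in combines contraction at high friction [Mon21, LPW24] with the idea of warming up by an unadjusted chain [AC24, ZAC26].

### 1.4. Organization

Section 2 states the results. Section 3 proves the averaging lemma, Section 4 proves Theorem 2, and Section 5 develops the hypocoercivity estimate. Section 6 proves Theorem 1 and Corollary 2.2. Section 7 lists open problems.

## 2. Setting and main results

### 2.1. Notation and assumptions

For $z=(x,v)$ put $\bar z=(x,-v)$ and $H(z)=U(x)-\min U+\frac12|v|^2$. Let $\mu\propto e^{-H}$ be a probability measure, and write $\mu(f)=\int f\,d\mu$. We set $g=\nabla U$ and $A=\nabla^2U$. The assumptions are:

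- **(A1)** $U\in C^2$, $0\preceq A\preceq LI$, and $m\operatorname{Var}_\mu(f)\le\mu(|\nabla f|^2)$ for all smooth $f=f(x)$, where $0<m\le L$.
- **(A2)** (optional) $A$ is $L_H$-Lipschitz in operator norm. Then $l_H=L_Hm^{-3/2}$.

Assumption (A1) holds whenever $mI\preceq A\preceq LI$. We write $\|\cdot\|_q$ for $L^q$ norms, $\|\cdot\|=\|\cdot\|_2$, and $|\cdot|$ for the Euclidean norm of vectors and tensors. The letters $c,C$ and the symbol $O(\cdot)$ involve absolute constants only. For matrices, $O(\cdot)$ refers to the operator norm.

### 2.2. OBABO

The kernel $O_t$ replaces $v$ by $e^{-\gamma t}v+(1-e^{-2\gamma t})^{1/2}\xi$, with $\xi\sim\mathcal N(0,I)$. Velocity Verlet with step $s$ is
$$\Phi_s(x,v)=\big(x',\,v-\tfrac s2(g(x)+g(x'))\big),\qquad x'=x+sv-\tfrac{s^2}2g(x).$$
It preserves volume, and $\Phi_s^{-1}(z)=\overline{\Phi_s(\bar z)}$. Put $\Delta_s=H\circ\Phi_s-H$, $\Phi=\Phi_h$ and $\Delta=\Delta_h$. Expanding the kinetic energy gives [BR26a, Lemma 2.1]
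$$\Delta(x,v)=\Theta(x,x'),\qquad\Theta(x,y)=\tau(x,y)+G(y)-G(x),\tag{2.1}$$
where $G=\frac{h^2}8|g|^2$ and $\tau(x,y)=U(y)-U(x)-\frac12\langle g(x)+g(y),y-x\rangle$. We abbreviate $\tau(z)=\tau(x,x')$.

An unadjusted OBABO step applies $O_{h/2}$, then $\Phi$, then $O_{h/2}$. Adjacent half-steps merge. With $\beta=e^{-\gamma h}$, the states $W_k$ entering and $Y_{k+1}$ leaving a Verlet step therefore satisfy
$$Y_k=(X_k,v_k),\qquad W_k=\big(X_k,\beta v_k+\sqrt{1-\beta^2}\,\xi_k\big),\qquad Y_{k+1}=\Phi(W_k).$$
Let $K$ be the Markov operator of $(Y_k)$, and let $\mathcal F_k$ be generated by $Y_0,\xi_0,\dots,\xi_{k-1}$. Unless stated otherwise $Y_0\sim\mu$, so $W_0\sim\mu$, as for OBABO started from $\mu$. The accumulated error is
$$S_k=\sum_{j<k}\Delta(W_j)=\sum_{j=1}^k\Delta^*(Y_j),\qquad\Delta^*(y):=\Delta(\Phi^{-1}y)=-\Delta(\bar y).$$

### 2.3. The adjusted chain

**Definition 2.1** ([Nea20, BR26a]). An epoch draws $\ell\sim\mathrm{Exp}(1)$ and performs $E$ OBABO steps in which $\Phi$ is replaced by
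$$(w,\ell)\mapsto\begin{cases}(\Phi(w),\ell-\Delta(w)),&\ell>\Delta(w),\\(\bar w,\ell),&\text{otherwise.}\end{cases}\tag{2.2}$$
Its Markov kernel on $\mathbb R^{2d}$ is denoted by $P$.

Each step costs one evaluation of $U$ and of $\nabla U$. The map (2.2) is a bijection that preserves $\bar\mu=\mu\otimes\mathrm{Exp}(1)$ [BR26a, Lemma 2.3 and its proof]. If $\ell>\max_{k\le E}S_k$, then by induction the epoch coincides with the unadjusted chain driven by the same noise.

### 2.4. Main results

**Theorem 1** (Mixing of the adjusted chain). *Assume (A1). Let $\varepsilon\in(0,1)$ and let $\nu$ be a probability measure with $\|d\nu/d\mu\|\le M_2$. Put*
$$\Lambda=\log(e^2\kappa dM_2/\varepsilon),\qquad\mathcal T=\kappa^{2/3}d^{1/3}+\kappa^{3/4}d^{1/4}.$$
*There is an absolute constant $C_0$ such that the parameters*
$$\gamma=2\sqrt m,\quad h=\frac1{\sqrt m\,\Lambda^{C_0}\mathcal T},\quad E=\lceil C_0\Lambda^{C_0}\mathcal T\rceil,\quad N=\lceil\log_2(8M_2^2/\varepsilon^2)\rceil$$
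*give $\mathrm{TV}(\nu P^N,\mu)\le\varepsilon$. The cost is $NE+1\le C\Lambda^{C_0+1}\mathcal T$ gradient evaluations.*

*If (A2) also holds, $\mathcal T$ may be replaced by $\sqrt\kappa\,d^{1/4}+\sqrt{l_Hd}$ when this is smaller.*

For strongly convex $U$, the rate in the last sentence follows from [Obe26]. We include it because it extends to (A1) with little work. With it, Theorem 1 is at least as strong as the warm-start bound of [BR26a], up to logarithms, for all $\kappa$, $d$ and $l_H$.

**Corollary 2.2** (Arbitrary starts). *Let $mI\preceq\nabla^2U\preceq LI$ and $z\in\mathbb R^{2d}$. Run unadjusted OBABO with friction $4\sqrt L$ from $z$, and then the adjusted chain. For suitable parameters, total variation accuracy $\varepsilon$ is reached after*
$$\big(\kappa^{4/3}d^{1/3}+\kappa^{3/2}d^{1/4}\big)\log^C\big(e^2\kappa(d+H(z))/\varepsilon\big)$$
*gradient evaluations in total.*

Both results rest on the following estimate for the unadjusted chain.

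**Theorem 2** (Cancellation of energy errors). *Assume (A1). Let $0<\gamma\le4\sqrt L$, $n\gamma h\ge1$ and $\delta_0\in(0,1)$. Put*
$$\sigma=\bar h^2\sqrt d\,\big(\sqrt n+n\bar h\big),\qquad\Lambda_n=\log(e^2n/\delta_0).$$
*There is an absolute constant $C_1$ such that, if $\Lambda_n^{C_1}\sigma\le1$, then*
$$\mathbb P\Big(\max_{k\le n}|S_k|>\Lambda_n^{C_1}\sigma\Big)\le\delta_0 .$$

### 2.5. Conventions for the proofs

After rescaling space and time, $L=1$, $m=1/\kappa$ and $h=\bar h$. We put $\eta=h^2\sqrt d$ and always have $\eta\le1$.

We may assume that $U$ is smooth, with bounded derivatives of all orders $\ge2$. Indeed, Gaussian mollification preserves the Hessian bounds and (A2), and the mollified $U$ and $g$ converge uniformly. For a small mollification the spectral gap is at least $m/2$ and the warmness is at most $2M_2$. We use only these weaker bounds. The chains converge almost surely, since ties in (2.2) have probability zero, and the targets converge in total variation. Both theorems therefore pass to the limit by lower semicontinuity.

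Let $\theta_s$ be the exact Hamiltonian flow, which preserves $\mu$, and let $R=\sqrt d+|v|+|g(x)|$. For $|s|\le1$ we have $R\circ\theta_s\le eR$. Integration by parts gives $\mu(|g|^{2k})\le(d+2k-2)\mu(|g|^{2k-2})$, so
$$\|R\|_q\le C\sqrt{dq}\qquad(q\ge2).\tag{2.3}$$
For $p\ge2$ and random variables $X$ and $Z\ge0$, splitting at $|X|=e\|X\|_p$ gives
$$\mathbb P(|X|>e\|X\|_p)\le e^{-p},\qquad\mathbb E[|X|Z]\le e\|X\|_p\big(\mathbb EZ+e^{-p}\|Z\|_\infty\big).\tag{2.4}$$
The adjoints of the gradients in $L^2(\mu)$ are $\nabla_x^*F=\langle g,F\rangle-\operatorname{div}_xF$ and $\nabla_v^*F=\langle v,F\rangle-\operatorname{div}_vF$. We put $\mathcal L=\nabla_x^*\nabla_x$.

## 3. A velocity averaging lemma

**Proposition 3.1.** *Let $\gamma\le4$, $0\le s\le h$ and $1\le n_0\le1/h$. Let $\psi_j,f_j$ be complex $C^1$ functions with polynomially bounded gradients such that*
$$\psi_j=K(\psi_{j+1}+f_{j+1}),\qquad0\le j<n_0 .$$
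*Write $\mathbb E_z$ for the chain started at $Y_0=\theta_s(z)$. Then $\nabla_x(\psi_0\circ\theta_s)=\nabla_v\mathfrak a+\mathfrak b$, where $\mathfrak a$ is a scalar function of the same regularity and*
$$|\mathfrak a(z)|+|\mathfrak b(z)|\le\sum_{j=1}^{n_0}\frac C{jh}\,\mathbb E_z\big(|f_j|+|\nabla_vf_j|\big)(Y_j)+\frac C{n_0^2h}\sum_{j=0}^{n_0}\mathbb E_z|\nabla_v\psi_j(Y_j)| .$$

*Proof.* We extend a displacement of the initial position to a variation of the whole path. At each later time, its position component is a deterministic multiple of the response to the initial velocity.

*The response to the initial velocity.* Let $J_j=\partial X_j/\partial v$, where $z=(x,v)$. Put $A_j=A(X_j)$ and $\alpha=h^2(1+\beta)/2$. Then $J_0=sI+O(h^3)$, $J_1-J_0=h\beta I+O(h^3)$, and
$$J_{j+1}-J_j=\beta(J_j-J_{j-1})-\alpha A_jJ_j\qquad(j\ge1).\tag{3.1}$$
The matrix $J_{j+1}$ is $\mathcal F_j$-measurable. Since $n_0h\le1$, Gronwall's lemma gives $J_j-J_{j-1}=O(h)$ and $J_j=O(jh)$ for $1\le j\le n_0$.

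Let $t_j=s+h\sum_{i=1}^j\beta^i$, which is comparable to $jh$ in this range. The sequence $t_jI$ solves (3.1) without its last term. Hence, for $i=0,1,2$, the $i$-th difference in $j$ of $J_j-t_jI$ is $O(j^{3-i}h^3)$. The $i$-th difference of $1/t_j$ is $O(j^{-1-i}/h)$.

Put $M_j=J_j/t_j$ for $j\ge1$, and $M_0=\partial X_0/\partial x$. By the product rule, the $i$-th difference of $M_j-I$ is $O((j+1)^{2-i}h^2)$. This includes the differences involving $M_0$, because $M_0,M_1,M_2$ all equal $I+O(h^2)$. Now define
$$D_j=\cos^2\Big(\frac{\pi j}{2n_0}\Big)M_j .$$
Its $i$-th differences are $O(n_0^{-i})$ for $i=0,1,2$. Moreover $D_1-D_0$ and $D_{n_0-1}$ are $O(n_0^{-2})$, and $D_{n_0}=0$. For $j\ge1$ we have $D_j=c_jJ_j$ with a deterministic scalar $0\le c_j\le C/(jh)$.

*The variation.* Let $V_0=\partial v_0/\partial x=O(h)$, and for $j\ge1$ let $V_j=(D_j-D_{j-1})/h-\frac h2A_jD_j$. Define $\mathcal F_j$-measurable matrices $B_j$ by
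$$D_{j+1}=D_j+h\beta(V_j+B_j)-\tfrac{h^2}2A_jD_j .$$
The derivative of the step $Y_j\mapsto Y_{j+1}$ then maps $(D_j,V_j+B_j)$ to $(D_{j+1},V_{j+1})$. For $j\ge1$,
$$h\beta B_j=(D_{j+1}-2D_j+D_{j-1})+(1-\beta)(D_j-D_{j-1})+\alpha A_jD_j=O(n_0^{-2}).$$
The definitions also give $hB_0=O(n_0^{-2})$ and $hV_{n_0}=O(n_0^{-2})$.

Write $\mathcal I_j(\phi)=\mathbb E_z[D_j^\top\nabla_x\phi(Y_j)+V_j^\top\nabla_v\phi(Y_j)]$. Differentiating the recursion for $\psi_j$ at $Y_j$ in the directions $(D_j,V_j+B_j)$ yields
$$\mathcal I_j(\psi_j)+\mathbb E_z[B_j^\top\nabla_v\psi_j(Y_j)]=\mathcal I_{j+1}(\psi_{j+1})+\mathcal I_{j+1}(f_{j+1}).$$
Sum over $j<n_0$, and note that $\mathcal I_0(\psi_0)=\nabla_x(\psi_0\circ\theta_s)$. The terms with $B_j$ and the term $\mathcal I_{n_0}(\psi_{n_0})$ are bounded by the second sum in the statement.

Finally, $(D_j,V_j)-c_j\,\partial Y_j/\partial v$ has position component zero and velocity component $O(1/(jh))$. Therefore
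$$\big|\mathcal I_j(f_j)-c_j\nabla_v\mathbb E_zf_j(Y_j)\big|\le\frac C{jh}\,\mathbb E_z|\nabla_vf_j(Y_j)| .$$
The claim follows with $\mathfrak a(z)=\sum_{j=1}^{n_0}c_j\mathbb E_zf_j(Y_j)$. ∎

## 4. Cancellation of energy errors

### 4.1. The error of one step

**Lemma 4.1.** *For $0\le s\le h$ and $q\ge2$,*
$$|\nabla_v\Delta|\le Ch^2R,\qquad\|\Delta_s\|_q\le Cq\eta .$$
*If $q\eta\le c$, then $\|e^{|\Delta_s|}-1\|_q\le Cq\eta$. Under (A2), $\|\tau\|_q\le Cq^{3/2}L_Hh^3d$.*

*Proof.* It suffices to take $s=h$. From (2.1),
$$\nabla_y\tau(x,y)=\tfrac12\big(g(y)-g(x)-A(y)(y-x)\big),\qquad|\nabla_y\Theta(x,y)|\le|y-x|+h^2|g(y)| .\tag{4.1}$$
This gives the bound on $\nabla_v\Delta$.

Let $(x,w)\sim\mu$, let $w'$ be an independent standard Gaussian, and put $t=h/\sqrt2$ and $R'=R(x,w)+|w'|$. Write $(y,w_t)=\theta_t(x,w)$, and let $y'$ be the position of $\theta_t(x,w')$. Since $\Theta$ is antisymmetric, $\Theta(y,y')$ has conditional mean zero given $x$. By (4.1), its gradient in $(w,w')$ is at most $Ch^2R'$. The Gaussian inequality $\|f-\mathbb Ef\|_q\le C\sqrt q\,\|\nabla f\|_q$ [Pis86] and (2.3) give $\|\Theta(y,y')\|_q\le Cq\eta$.

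The point $z'=(y,(w'-w_t)/\sqrt2)$ has law $\mu$. Taylor expansion shows that both $y'$ and the position of $\Phi(z')$ equal $x+tw'-\frac{t^2}2g(x)+O(h^3R')$. By (4.1), $\Delta(z')=\Theta(y,y')+O(h^4R'^2)$. This proves the bound on $\|\Delta\|_q$, and the exponential bound follows by summing the power series.

Under (A2), apply the same argument to the antisymmetric function $\tau$, using $|\nabla_y\tau|\le L_H|y-x|^2$. The gradient is now $O(L_Hh^3R'^2)$ and the replacement error is $O(L_Hh^5R'^3)$. ∎

**Lemma 4.2** (Divergence form). *There are a function $F_0$ and a vector field $F$ such that, for all $q\ge2$,*
$$\|F_0\|_q+\|F\|_q+\|\nabla_v^*F\|_q\le Cq^2\sqrt d\,\log(e/h),$$
*and such that $\Xi=F_0+\nabla_x^*F$ satisfies*
$$\Delta^*=-\int_0^h\frac{s(h-s)}2\,\Xi\circ\theta_{-s}\,ds+O(h^4R^2).\tag{4.2}$$

*Proof.* *Expansion along the exact flow.* Write $(x_s,v_s)=\theta_s(z)$, $g_s=g(x_s)$, $a_s=\langle g_s,v_s\rangle$ and $b_s=|g_s|^2$. The Verlet position differs from $x_h$ by $O(h^3R)$, so $\Delta=\Theta(x_0,x_h)+O(h^4R^2)$ by (4.1). In (2.1), substitute
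$$x_h-x_0=hv_0-\int_0^h(h-s)g_s\,ds=hv_h+\int_0^hsg_s\,ds$$
and $\langle g_r,g_s\rangle=\frac12(b_r+b_s)+O(h^2R^2)$. The terms in $b_0$ and $b_h$ cancel, and
$$\Delta=\int_0^ha_s\,ds-\frac h2(a_0+a_h)+\frac14\int_0^h(h-2s)b_s\,ds+O(h^4R^2).$$

Let $\tilde g$ and $\tilde A$ be the convolutions of $g$ and $A$ with $\mathcal N(0,h^6I)$, and let $\mathsf T=\nabla\tilde A$. Then
$$|\tilde g-g|\le h^3\sqrt d,\qquad|\tilde A|\le\sqrt d,\qquad|\mathsf T|\le h^{-3}\sqrt d .$$
The last bound is Gaussian integration by parts followed by Bessel's inequality. We may replace $a_s$ by $\tilde a_s=\langle\tilde g(x_s),v_s\rangle$ within the error term. Integrating by parts in $s$,
$$\Delta=-\int_0^h\frac{s(h-s)}2\big(\tilde a_s''+\tfrac12b_s'\big)ds+O(h^4R^2).$$
Hamilton's equations give $\tilde a_s''+\frac12b_s'=(\Xi+\langle Av,g-\tilde g\rangle)\circ\theta_s$, where
$$\Xi=\mathsf T[v,v,v]-3\langle\tilde Av,g\rangle .$$
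The term with $g-\tilde g$ is absorbed in the error. Since $\Xi$ is odd in $v$ and $\Delta^*(y)=-\Delta(\bar y)$, we obtain (4.2).

*The divergence.* Let $\mathrm{He}_k(v)$ be the Hermite tensor of order $k$, and let a colon denote contraction. Then
$$\Xi=\mathsf T:\mathrm{He}_3-3\nabla_x^*(\tilde Av).$$
Let $Q_t=e^{-t\mathcal L}$ act on tensors entry by entry. For convex $U$, the reverse Poincaré inequality states that $2t|\nabla Q_tf|^2\le Q_t(f^2)$ [BGL14, Theorem 4.7.2]. Summing over entries extends it to tensors. The commutation rule $\nabla\mathcal L=\mathcal L\nabla+A\nabla$ gives
$$Q_t\mathsf T=\nabla Q_t\tilde A+\int_0^tQ_{t-r}\big(A\nabla Q_r\tilde A\big)dr .$$
Hence $|Q_t\mathsf T|\le C\sqrt{d/t}$ for $t\le1$. Applying the reverse Poincaré inequality to $Q_{t/2}\mathsf T$,
$$|\nabla Q_t\mathsf T|\le C\sqrt d\,\min\{t^{-1},h^{-3}t^{-1/2}\}.$$
Thus $\mathsf T=Q_1\mathsf T+\nabla_x^*\mathsf B$, where $\mathsf B=\int_0^1\nabla Q_t\mathsf T\,dt$ and $|\mathsf B|\le C\sqrt d\log(e/h)$. Take
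$$F_0=Q_1\mathsf T:\mathrm{He}_3,\qquad F=\mathsf B:\mathrm{He}_3-3\tilde Av .$$
Then $\nabla_v^*F=\mathsf B:\mathrm{He}_4-3\tilde A:\mathrm{He}_2$. For fixed $x$, all three are Gaussian polynomials of degree at most four, with $L^2$ norm at most $C\sqrt d\log(e/h)$. By Gaussian hypercontractivity, their $L^q$ norms are at most $Cq^2$ times their $L^2$ norms. ∎

### 4.2. Time reversal

**Lemma 4.3.** *For $k\ge1$ and measurable $\Psi\ge0$,*
$$\mathbb E\big[\Psi(W_0,Y_k,S_k)e^{-S_k}\big]=\mathbb E\,\Psi(\bar Y_k,\bar W_0,-S_k).\tag{4.3}$$
*Consequently, for $f\ge0$ and $k\ge0$,*
$$\mathbb E[f(Y_k);S_k\le1]\le e\mu(f),\qquad\mathbb E[f(W_k);S_k\le1]\le e\mu(f),\tag{4.4}$$
$$\mu(f)\le e\,\mathbb Ef(Y_k)+\|f\|_\infty\mathbb P(S_k>1).\tag{4.5}$$

*Proof.* Volume preservation gives
$$e^{-\Delta(w)}\mu(dw)\,\delta_{\Phi w}(dy)=\mu(dy)\,\delta_{\Phi^{-1}y}(dw),$$
and $O_h$ is $\mu$-reversible. So the law of $(W_0,Y_1,W_1,\dots,Y_k)$ weighted by $e^{-S_k}$ is that of the chain run backwards from $Y_k\sim\mu$ with $\Phi^{-1}$. Reversing all velocities turns $\Phi^{-1}$ into $\Phi$, and the reversed path has the opposite energy errors. This proves (4.3).

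In particular, $\mathbb E[f(Y_k)e^{-S_k}]=\mu(f)$ and $\mathbb E[e^{-S_k};S_k<-1]=\mathbb P(S_k>1)$. These give (4.5) and the first bound in (4.4). For the second, apply the first to $O_hf$. ∎

### 4.3. The characteristic function of the accumulated error

Let $\gamma,n,\sigma$ be as in Theorem 2. Fix $p\ge\log(e^2n)$ and suppose that $p\sigma\le c$. We write $X\lessapprox Z$ for $X\le p^CZ$. Since $h\ge1/(4n)$, we have $\log(e/h)\lessapprox1$. For $r\le n$ and $\delta\ge e^{-p}$, consider the hypothesis
$$\mathbb P\Big(\max_{k\le r}|S_k|>1\Big)\le\delta.\tag{$\mathrm H_{r,\delta}$}$$

**Proposition 4.4.** *Assume $(\mathrm H_{r,\delta})$. Let $1\le\Omega\le1/\sigma$, $|\omega|\le\Omega$ and $0\le f\le1$. Put $a=\mu(f)+n\delta$. Then*
$$\big|\mathbb E[e^{i\omega S_r}f(Y_r)]-\mu(f)\big|\lessapprox\Omega\sigma a .$$

*Proof.* By approximation we may take $f\in C_c^\infty$. Define
$$\psi_r=f,\qquad\psi_{k-1}=K(e^{i\omega\Delta^*}\psi_k),\qquad f_k=(e^{i\omega\Delta^*}-1)\psi_k .$$
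We must bound $\mu(\psi_0)-\mu(\psi_r)$. Since $|\psi_k|\le K^{r-k}f\le1$, (4.4) gives $\mu(|\psi_k|)\le ea$.

*Velocity gradients.* For $k<r$ put $q_k=a+\mu(|\nabla_v\psi_k|)$. We claim that
$$\|\nabla_v\psi_k\|_\infty\le\sqrt n,\qquad\sum_{k<r}q_k^2\lessapprox na^2.\tag{4.6}$$
We have $\beta^2/(1-\beta^2)\le1/(2\gamma h)\le n$. Gaussian integration by parts in $\xi_k$ therefore gives the first bound, and also
$$|\nabla_v\psi_k(Y_k)|\le\sqrt n\,\big|\mathbb E[e^{i\omega S_r}f(Y_r)\xi_k\mid\mathcal F_k]\big| .$$

Split the real and imaginary parts of $e^{i\omega S_r}f(Y_r)$ into positive and negative parts. Let $Z$ be one of these four variables, so that $0\le Z\le1$ and $\mathbb EZ\le ea$. Put $Z_k=\mathbb E[Z|\mathcal F_k]$ and $m_k=\mathbb E[Z\xi_k|\mathcal F_k]$.

By the Gibbs variational principle, the squared mean of a law is at most twice its relative entropy to $\mathcal N(0,I)$. Applied conditionally, this reads
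$$|m_k|^2\le2Z_k\,\mathbb E\big[Z_{k+1}\log Z_{k+1}-Z_k\log Z_k\mid\mathcal F_k\big].$$
The Cauchy–Schwarz inequality and telescoping give
$$\sum_{k<r}(\mathbb E|m_k|)^2\le2(\mathbb EZ)^2\log(1/\mathbb EZ)\le Cpa^2,$$
where we used $a\ge e^{-p}$. Now (4.5) and $\sqrt n\,\delta\le a$ prove (4.6).

*Weighted bounds.* Let $z\sim\mu$ and $Y_0=\theta_s(z)$, and let $X$ be a function of $z$. For $j\le\min\{r,1/h\}$ and $l<r$ we claim that
$$\begin{aligned}\mathbb E\big[|X|\,|\nabla_v\psi_l(Y_j)|\big]&\lessapprox\|X\|_{2p}\,q_l,\\ \mathbb E\big[|X|\,(|f_l|+|\nabla_vf_l|)(Y_j)\big]&\lessapprox\|X\|_{2p}\,q_l/\sqrt n .\end{aligned}\tag{4.7}$$
The first line follows from (2.4), (4.4) and (4.6). The same argument gives $\mathbb E[|X'|\,|\psi_l(Y_j)|]\le C\|X'\|_p\,a$ for every random variable $X'$.

For the second line, $\Omega\eta\le n^{-1/2}$ and Lemma 4.1 give
$$|f_l|+|\nabla_vf_l|\le\frac{Cp}{\sqrt n}\big(|\psi_l|+|\nabla_v\psi_l|\big)+C\sqrt n\,\mathbf 1\{|\Delta^*|>e\|\Delta\|_p\}+\frac{CR}{\sqrt{nd}}|\psi_l| .$$
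The first term has just been treated. The event in the second has probability at most $4\delta$ at $Y_j$, by (4.4). By (2.4) it contributes at most $C\|X\|_p\sqrt n\,\delta\le C\|X\|_p\,a/\sqrt n$.

For the third term take $X'=XR(Y_j)$. It suffices to show that $\|R(Y_j)\|_{2p}\le C\sqrt{dp}$. Put $\zeta_0=0$ and $\zeta_{j+1}=\beta\zeta_j+\sqrt{1-\beta^2}\,\xi_j$. These are Gaussian vectors with covariance at most $I$. The quantity $\varrho_j=|v_j-\zeta_j|+|g(X_j)|$ satisfies
$$\varrho_{j+1}\le(1+Ch)\varrho_j+Ch|\zeta_{j+1}| .$$
Since $jh\le1$, the required bound follows from (2.3). This proves (4.7).

*One increment.* We have $\mu(K\phi)=\mu(e^{\Delta^*}\phi)$. By Taylor's formula, Lemma 4.1 and (2.4),
$$|\mu(\psi_{k-1})-\mu(\psi_k)|=\big|\mu\big((e^{(1+i\omega)\Delta^*}-1)\psi_k\big)\big|\lessapprox\Omega|\mu(\Delta^*\psi_k)|+\Omega^2\eta^2a .$$
The last terms sum to at most $\Omega^2\sigma^2a\le\Omega\sigma a$. It remains to show that $\sum_k|\mu(\Delta^*\psi_k)|\lessapprox\sigma a$. The terms $k=r-1$ and $k=r$ are $\lessapprox\eta a$.

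For $k\le r-2$ put $n_0=\min\{r-1-k,\lfloor1/h\rfloor\}$. Apply Proposition 3.1 to $\psi_k,\dots,\psi_{k+n_0}$. Integrating by parts in $x$ and then in $v$,
$$\mu\big((\Xi\circ\theta_{-s})\psi_k\big)=\mu\big(F_0\,\psi_k\circ\theta_s\big)+\mu(\mathfrak a\,\nabla_v^*F)+\mu(\langle F,\mathfrak b\rangle).$$
Lemma 4.2 and (4.7) now give
$$|\mu(\Delta^*\psi_k)|\lessapprox(\eta^2+h\eta)a+\frac\eta{\sqrt n}\sum_{j=1}^{n_0}\frac{q_{k+j}}j+\frac\eta{n_0^2}\sum_{j=0}^{n_0}q_{k+j}.\tag{4.8}$$

*Summation.* By (4.6), $\sum_kq_k\lessapprox na$ and $\max_kq_k\lessapprox\sqrt n\,a$. The terms of (4.8) contribute as follows.

- The first sums to at most $(\sigma^2+\sigma)a$.
- The second sums to $\lessapprox\eta\sqrt n\,a$.
- The third, over the $k$ with $n_0=\lfloor1/h\rfloor$, sums to at most $C\eta h\sum_kq_k\lessapprox\eta nh\,a$.
- Among the remaining $k$, each value of $n_0$ occurs at most once. There the third term sums to at most $C\eta\log(en)\max_kq_k\lessapprox\eta\sqrt n\,a$.

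The total is $\lessapprox\sigma a$. ∎

### 4.4. Proof of Theorem 2

Take $p=C\Lambda_n^2$ and $\Omega=1/(p^{C_2}\sigma)$, and put $b=2/\Omega$. Choose the absolute constant $C_2$ so large that the bound in Proposition 4.4 is at most $a/200$ and $b\ge e\|\Delta\|_p$. For $C_1$ large, the hypothesis of the theorem ensures that $p\sigma\le c$, $\Omega\ge1$ and
$$5bp\le\tfrac12\Lambda_n^{C_1}\sigma\le\tfrac12 .$$
We show that
$$(\mathrm H_{r,\delta})\quad\Longrightarrow\quad\mathbb P\Big(\max_{k\le r}|S_k|>5bp\Big)\le Cn^3\delta.\tag{4.9}$$

*Few starting points are bad.* Let $k\le r$. Proposition 4.4 at frequencies $0$ and $\omega$ gives $\mathbb E[(1-\cos\omega S_k)f(Y_k)]\le a/100$. When $|S_k|>b$, the average of $1-\cos\omega S_k$ over $\omega\in[0,\Omega]$ is at least $\frac12$. Hence $\mathbb E[f(Y_k);|S_k|>b]\le a/50$. By (4.3),
$$\mathbb E[f(\bar W_0);|S_k|>b]=\mathbb E[f(Y_k)e^{-S_k};|S_k|>b]\le a/8+\delta .$$

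Let $\mathcal B_k$ be the set of $w$ with $\mathbb P(|S_k|>b\mid W_0=w)>\frac14$. Taking $f(w)=\mathbf 1_{\mathcal B_k}(\bar w)$ gives
$$\tfrac14\mu(\mathcal B_k)\le\tfrac18\big(\mu(\mathcal B_k)+n\delta\big)+\delta,$$
so $\mu(\mathcal B_k)\le9n\delta$. The set $\mathcal B=\{|\Delta|>b\}\cup\bigcup_{k\le r}\mathcal B_k$ thus has $\mu(\mathcal B)\le10n^2\delta$.

*A maximal inequality.* Let $T_0=0$, and let $T_{i+1}$ be the first $k>T_i$ with $|S_k-S_{T_i}|>2b$. For $W_0=w\notin\mathcal B$, the strong Markov property gives
$$\tfrac34\,\mathbb P_w(T_1\le r,\ W_{T_1}\notin\mathcal B)\le\mathbb P_w(|S_r|>b)\le\tfrac14 .$$
By iteration, the event that $T_i\le r$ and $W_{T_0},\dots,W_{T_i}\notin\mathcal B$ has probability at most $3^{-i}$.

Take $i=\lceil p\rceil$, so that $3bi+b\le5bp$. Suppose that $|S_k|$ first exceeds $3bi$ at a time $T\le r$. There are two cases.

If $W_0,\dots,W_T\notin\mathcal B$, then $S$ moves by at most $3b$ between consecutive stopping times, so $T_i\le T$. This has probability at most $3^{-i}\le\delta$.

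Otherwise, the first $k\le T$ with $W_k\in\mathcal B$ satisfies $|S_k|\le3bi+b\le1$. By (4.4), this has probability at most $e(n+1)\mu(\mathcal B)$. Together the two cases prove (4.9).

*Doubling.* Apply (4.9) on $[0,r]$, and again on $[r,2r]$ using the Markov property and (4.4). Since $5bp\le\frac12$, we find that $(\mathrm H_{r,\delta})$ implies $(\mathrm H_{\min\{2r,n\},\,Cn^3\delta})$. The hypothesis $(\mathrm H_{1,e^{-p}})$ holds by Lemma 4.1. After $\lceil\log_2n\rceil$ doublings and one more use of (4.9),
$$\mathbb P\Big(\max_{k\le n}|S_k|>5bp\Big)\le(Cn^3)^{2+\log_2n}e^{-p}\le\delta_0 .\qquad∎$$

## 5. Discrete $L^2$ hypocoercivity

In this section $\gamma=2/\sqrt\kappa$, $p\ge2$, $\iota=e^{-p/2}$ and $h+p\eta\le c$.

### 5.1. The corrector

Let $\Pi$ denote averaging over the velocity, and put $u^\perp=u-\Pi u$. For a centered function $\rho(x)$ put
$$\Gamma=\nabla\mathcal L^{-1}\rho,\qquad\zeta_\rho=\langle v,\Gamma(x)\rangle .$$
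The integrated Bochner identity states that $\|\mathcal L\phi\|^2=\|\nabla^2\phi\|^2+\mu(\langle\nabla\phi,A\nabla\phi\rangle)$ [BGL14]. Together with $A^2\preceq A$ and the spectral gap, it gives
$$\|\nabla\Gamma\|\le\|\rho\|,\qquad\|A\Gamma\|\le\|\rho\|,\qquad\|\zeta_\rho\|\le\sqrt{2\kappa}\,\|\rho\|.\tag{5.1}$$
For centered $u$ define $\mathcal C(u)=\mu(u\,\zeta_{\Pi u})$. Then
$$|\mathcal C(u)|\le\sqrt{2\kappa}\,\|\Pi u\|\,\|u^\perp\|,\qquad\mathcal C(O_hu)=\beta\,\mathcal C(u).\tag{5.2}$$
We differentiate test functions as if they were smooth. The estimates extend by density, since $C_c^\infty$ is a core for $\mathcal L$.

### 5.2. The corrector over one Verlet step

**Lemma 5.1.** *Let $u,u'$ be centered and bounded by $1$ in absolute value. Let $\hat u=(e^\Delta u)\circ\Phi^{-1}$ be the density of the image of $u\mu$ under $\Phi$. If $\|u'-\hat u\|\le h\iota/\sqrt\kappa$, then*
$$\mathcal C(u')-\mathcal C(u)\le-\tfrac h2\|u\|^2+Ch\big(\|u^\perp\|^2+\|u'^\perp\|^2+\iota^2\big).$$

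*Proof.* Put $\rho=\Pi u$, $\rho'=\Pi u'$, $\zeta=\zeta_\rho$ and
$$\mathcal E=\|u^\perp\|+\|u'^\perp\|+(h+p\eta)\|u\|+\iota .$$
In this proof $(x_s,v_s)=\Phi_s(z)$ for $0\le s\le h$, and a subscript $s$ on $g$, $A$ or $\Gamma$ denotes evaluation at $x_s$. Differentiating in $s$,
$$\dot x_s=v_s+e_s,\qquad\dot v_s=-g_s+\frac12\int_0^s(A_r\dot x_r-A_s\dot x_s)\,dr,\tag{5.3}$$
where $e_s=\frac s2(g_s-g_0)=O(h^2R)$ and $\dot x_s=O(R)$.

*Changes of variables.* We have $\|e^{-\Delta_s/2}\phi\circ\Phi_s\|=\|\phi\|$. For $|w|\le8$ and any function $X$, the Cauchy–Schwarz inequality, (2.4) and Lemma 4.1 therefore give
$$\mu\big(|w|\,|X|\,|\phi\circ\Phi_s|\big)\le C\|X\|_{4p}(\|w\|+\iota)\|\phi\|.\tag{5.4}$$
For $\phi=\phi(x)$ we have $\|\langle v,\nabla\phi\rangle\|=\|\nabla\phi\|$. So (5.3) and (5.4) give
$$\big|\mu\big(w(\phi\circ\Phi_s-\phi)\big)\big|\le Ch(\|w\|+\iota)\|\nabla\phi\|.\tag{5.5}$$
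If $|\phi|\le4$, take $w=\phi\circ\Phi_s$ in (5.4) and $w=\phi\circ\Phi_s-\phi$ in (5.5). This yields
$$\|\phi\circ\Phi_s\|\le C(\|\phi\|+\iota),\qquad\|\phi\circ\Phi_s-\phi\|\le C(h\|\nabla\phi\|+\iota),\tag{5.6}$$
the second for $\phi=\phi(x)$.

*The position density varies little within a step.* We claim that
$$\|\rho\circ\Phi_s-\rho\|\le C\mathcal E.\tag{5.7}$$
This is an $L^2$ counterpart of the free-transport inequality of [BR26a].

By assumption $\|e^{-\Delta/2}(u'\circ\Phi-e^\Delta u)\|\le\iota$, and $|\Delta|\le Cp\eta$ outside a set of measure at most $\iota^2$. So $\|u'\circ\Phi-u\|\le C\mathcal E$. Applying (5.6) to $u'^\perp$ gives $\|\rho'\circ\Phi-\rho\|\le C\mathcal E$.

Put $\tilde\rho=\Pi(\rho'\circ\Phi)$. Gaussian integration by parts gives
$$h\nabla\tilde\rho=\big(I-\tfrac{h^2}2A\big)\,\Pi\big(v(\rho'\circ\Phi-\rho)\big).$$
By Bessel's inequality, $\|\tilde\rho-\rho\|+h\|\nabla\tilde\rho\|\le C\mathcal E$. The two bounds in (5.6), applied to $\rho-\tilde\rho$ and to $\tilde\rho$, prove (5.7).

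*The main term.* Let $\mathcal A=v\cdot\nabla_x-g\cdot\nabla_v$. Then $\mathcal A\zeta=\nabla\Gamma:\mathrm{He}_2-\rho$, so $\|\mathcal A\zeta\|\le2\|\rho\|$ and $\mu(\rho\,\mathcal A\zeta)=-\|\rho\|^2$. By (5.3),
$$\frac d{ds}\zeta\circ\Phi_s=(\mathcal A\zeta)\circ\Phi_s+\langle(\nabla\Gamma)_sv_s,e_s\rangle+\frac12\int_0^s\langle A_r\dot x_r-A_s\dot x_s,\Gamma_s\rangle\,dr.\tag{5.8}$$
For $r\le s$ write
$$\langle A_r\dot x_r,\Gamma_s\rangle=\langle v_r+e_r,A_r\Gamma_r\rangle+\int_r^s\big\langle A_r\dot x_r,(\nabla\Gamma)_t(v_t+e_t)\big\rangle dt .$$
By (5.1), (5.4) and (2.3), the absolute value of this expression, integrated against $|u|\,d\mu$, is at most $C(1+h\sqrt{dp})(\|u\|+\iota)\|\rho\|$. Hence the last two terms of (5.8), integrated against $u\,d\mu$, are bounded by
$$C(h+p\eta)(\|u\|+\iota)\|\rho\|\le C\mathcal E\|\rho\| .$$

For the first term of (5.8), a change of variables gives
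$$\mu\big(u\,(\mathcal A\zeta)\circ\Phi_s\big)+\|\rho\|^2=\mu\Big(\big[e^{-\Delta_s}(u-\rho\circ\Phi_s)+(1-e^{-\Delta_s})u\big](\mathcal A\zeta)\circ\Phi_s\Big).$$
By (5.4), (5.7) and Lemma 4.1, this is at most $C\mathcal E\|\rho\|$. Integrating (5.8) over $s$,
$$\mu\big((\hat u-u)\zeta\big)=\mu\big(u(\zeta\circ\Phi-\zeta)\big)\le-h\|\rho\|^2+Ch\mathcal E\|\rho\|.\tag{5.9}$$

*Conclusion.* Let $\phi(x)$ be the centered function whose gradient is the orthogonal projection of $\Pi(vu')$ onto gradient fields. Then $\|\nabla\phi\|\le\|u'^\perp\|$ and $\|\phi\|\le\sqrt{2\kappa}\,\|u'^\perp\|$. Also $\mu(u'\zeta_{\rho'-\rho})=\mu(\phi(\rho'-\rho))$, so
$$\mathcal C(u')-\mathcal C(u)=\mu\big((u'-u)(\zeta+\phi)\big).$$
Replacing $u'-u$ by $\hat u-u$ costs at most $Ch\iota(\|\rho\|+\|u'^\perp\|)$. Then (5.9) and (5.5) give
$$\mathcal C(u')-\mathcal C(u)\le-h\|\rho\|^2+Ch\mathcal E(\|u\|+\iota).$$
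Since $\|\rho\|^2=\|u\|^2-\|u^\perp\|^2$ and $h+p\eta$ is small, Young's inequality finishes the proof. ∎

### 5.3. Contraction over an epoch

Let $P^*f$ be the density of the signed measure $(f\mu)P$ with respect to $\mu$.

**Proposition 5.2.** *Suppose that $Eh/\sqrt\kappa$ exceeds a sufficiently large absolute constant, and that*
$$\mathbb P\Big(\max_{k\le E}|S_k|>\tfrac1{16}\Big)\le\delta:=c\,(h\iota/\sqrt\kappa)^3.\tag{5.10}$$
*Then $\|P^*f\|\le\frac12\|f\|+C\iota$ for every centered $f$ with $|f|\le1$.*

*Proof.* We follow signed densities with respect to $\bar\mu$. The map (2.2), the kernel $O_{h/2}$ and integration over $\ell$ are contractions in $L^2$ and $L^\infty$. Split $f=f\mathbf 1_{\ell\le1/16}+f\mathbf 1_{\ell>1/16}$. The first part contributes at most $\frac14\|f\|$ to $\|P^*f\|$.

Evolve the second part and integrate out $\ell$. For $k<E$, let $u_k$ and $u_k'$ be the results just before and just after the $(k+1)$-th use of (2.2). Let $u_E$ be the result at the end of the epoch. All these functions are centered, bounded by $1$, and of norm at most $\|f\|$.

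*Lemma 5.1 applies.* On $\{\ell>\frac1{16}\}$, the adjusted and unadjusted paths agree outside an event of probability at most $\delta$. Hence $\|u_k'-\hat u_k\|_1\le4\delta$. Lemma 4.1 gives $\|u_k'-\hat u_k\|_4\le3$. By interpolation, $\|u_k'-\hat u_k\|\le C\delta^{1/3}\le h\iota/\sqrt\kappa$.

*Dissipation.* On the extended space, $O_{h/2}$ fixes the velocity average of a density and contracts the orthogonal part by $\sqrt\beta$. The losses of squared norm add up to at most $\|f\|^2$, and $1-\beta\ge h/\sqrt\kappa$. Therefore
$$h\sum_{k<E}\big(\|u_k^\perp\|^2+\|u_k'^\perp\|^2\big)\le\sqrt\kappa\,\|f\|^2 .$$

For $k\le E-2$ we have $u_{k+1}=O_hu_k'$. So (5.2) gives
$$\mathcal C(u_{k+1})-\mathcal C(u_k')\le3h\|u_{k+1}\|\,\|u_k'^\perp\|\le\tfrac h4\|u_{k+1}\|^2+9h\|u_k'^\perp\|^2 .$$
Add these inequalities to those of Lemma 5.1, and bound the two end values of $\mathcal C$ by (5.2). This gives
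$$\frac h4\sum_{k<E}\|u_k\|^2\le C\sqrt\kappa\,\|f\|^2+CEh\,\iota^2 .$$
Thus some $k<E$ satisfies $\|u_k\|\le C(\sqrt\kappa/(Eh))^{1/2}\|f\|+C\iota$.

*The rest of the epoch.* For this $k$ put $\phi(w)=\mathbb E[(O_{h/2}u_E)(Y_E)\mid W_k=w]$. By Jensen's inequality and (4.4), $\|\phi\|^2\le e\|u_E\|^2+\delta$. Comparing the adjusted and unadjusted paths again,
$$\|u_E\|^2\le\mu(u_k\phi)+4\delta .$$
Hence $\|u_E\|\le C(\|u_k\|+\sqrt\delta)$. This is at most $\frac14\|f\|+C\iota$ when $Eh/\sqrt\kappa$ is large enough. ∎

## 6. Proof of the main theorem

### 6.1. Proof of Theorem 1

In our units $h=\sqrt\kappa/(\Lambda^{C_0}\mathcal T)$ and $C_0\sqrt\kappa\le Eh\le2C_0\sqrt\kappa$. For either choice of $\mathcal T$ we have $h^2\le\eta\le\Lambda^{-2C_0}$.

Take $p=C\Lambda$ in Section 5. The number $\delta$ in (5.10) satisfies $\log(E/\delta)\le CC_0\Lambda$, where $C$ does not depend on $C_0$. Since $\Lambda\ge2$, any fixed power of $C_0\Lambda$ times $\Lambda^{-C_0}$ is as small as we wish for large $C_0$. In particular $h+p\eta\le c$. We now verify (5.10).

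*Without (A2).* For $n=E$,
$$\eta^2n\le\frac{2C_0\kappa^2d}{\Lambda^{3C_0}\mathcal T^3}\le2C_0\Lambda^{-3C_0},\qquad\eta nh\le\frac{2C_0\kappa^{3/2}\sqrt d}{\Lambda^{2C_0}\mathcal T^2}\le2C_0\Lambda^{-2C_0}.$$
Also $\gamma\le2$ and $n\gamma h\ge1$. Theorem 2 with $\delta_0=\delta$ gives (5.10).

*With (A2) and $\mathcal T=\sqrt\kappa\,d^{1/4}+\sqrt{l_Hd}$.* Now $\sqrt\kappa\,L_Hh^2d\le\Lambda^{-2C_0}$. For $|t|\le\frac12$, the change of variables $x\mapsto x+tg(x)$ gives
$$\mu\Big(\exp\big[-t(|g|^2-\operatorname{tr}A)-t^2(|g|^2+d)\big]\Big)\le1 .$$
Taking $t=\pm1/(2\sqrt d)$ and using (2.3), we get $\||g|^2-\operatorname{tr}A\|_q\le Cq\sqrt d$.

The spectral gap implies $\|\phi-\mu(\phi)\|_q\le Cq\sqrt\kappa\operatorname{Lip}(\phi)$ for $\phi=\phi(x)$ [BGL14, Section 4.4]. The function $\operatorname{tr}A$ is $L_Hd$-Lipschitz. With Lemma 4.1,
$$\|G-\mu(G)\|_q+E\|\tau\|_q+\|\Delta\|_q\le CC_0q^{3/2}\Lambda^{-2C_0}.$$
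Take $q=\log(20E/\delta)$. By (2.4), the set $\mathcal B$ on which $|G-\mu(G)|>\frac1{64}$, or $E|\tau|>\frac1{32}$, or $|\Delta|>\frac1{16}$, has measure at most $3e^{-q}$.

By (2.1), $S_k=G(X_k)-G(X_0)+\sum_{j<k}\tau(W_j)$. If $|S_k|$ first exceeds $\frac1{16}$ at time $k\le E$, then $W_j\in\mathcal B$ for some $j\le k$. At the first such $j$ we have $|S_j|\le\frac18$. By (4.4), this event has probability at most $3e(E+1)e^{-q}\le\delta$.

*Total variation.* The operator $P^*$ preserves centered functions bounded by $1$. For such $f$, Proposition 5.2 gives $\|(P^*)^Nf\|\le2^{-N}+C\iota$.

Let $f_0=d\nu/d\mu$, $B=4M_2^2/\varepsilon$ and $f=(f_0\wedge B-\mu(f_0\wedge B))/B$. Since $(f_0-B)^+\le f_0^2/(4B)$ and $\|f_0\|\le2M_2$, we have $\|f_0-1-Bf\|_1\le\varepsilon/2$. Therefore
$$2\,\mathrm{TV}(\nu P^N,\mu)\le\tfrac\varepsilon2+B\big(2^{-N}+Ce^{-p/2}\big)\le2\varepsilon$$
by the choices of $N$ and $p$. ∎

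### 6.2. Proof of Corollary 2.2

Let $\gamma=4$, let $h$ be small, and let $P_0$ be the unadjusted OBABO kernel.

*Contraction.* Drive two chains by the same noise. As in (3.1), their position differences satisfy
$$x_{k+1}-x_k=\beta(x_k-x_{k-1})-\alpha\bar A_kx_k,\qquad\kappa^{-1}I\preceq\bar A_k\preceq I .$$
Put $w_k=\frac\beta{1-\beta}(x_k-x_{k-1})$, $y_k=x_k+w_k$ and $\lambda=\alpha/(1-\beta)=h/4+O(h^2)$. Then
$$y_{k+1}=y_k-\lambda\bar A_kx_k,\qquad w_{k+1}=\beta(w_k-\lambda\bar A_kx_k).$$
Since $|\bar A_kx|^2\le\langle x,\bar A_kx\rangle$, the quantity $\mathcal V_k=|y_k|^2+|w_k|^2$ obeys
$$\mathcal V_{k+1}-\mathcal V_k\le-\lambda(1-2\lambda)\langle x_k,\bar A_kx_k\rangle-(1-\beta^2-4\lambda)|w_k|^2\le-\frac{ch}\kappa\mathcal V_k .$$
It is comparable to the squared phase-space distance between the chains.

Under $P_0(z,\cdot)$ the position is Gaussian with covariance $h^2(1-\beta)I$, and its mean is $C$-Lipschitz in $z$. Given the position, the velocity is Gaussian with covariance $(1-\beta)I$, and its mean is $C/h$-Lipschitz in $z$. So $\mathrm{TV}(\delta_zP_0,\delta_{z'}P_0)\le Ch^{-3/2}|z-z'|$. Using this for the last step and averaging over a second starting point with law $\mu$,
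$$\mathrm{TV}(\delta_zP_0^n,\mu P_0^n)\le Ch^{-3/2}e^{-cnh/\kappa}\sqrt{\kappa(d+H(z))}.\tag{6.1}$$

*Warmness.* Let $\Lambda=\log(e^2\kappa(d+H(z))/\varepsilon)$, and choose
$$h^{-1}=\Lambda^{C_3}\big((\kappa d)^{1/3}+\sqrt\kappa\,d^{1/4}\big),\qquad n=\big\lceil C\kappa h^{-1}(\Lambda+\log(1/h))\big\rceil .$$
Then (6.1) is at most $\varepsilon/4$. For a large absolute constant $C_3$, Theorem 2 gives $\mathbb P(S_n>1)\le\varepsilon/4$.

By (4.4), the chain started from $\mu$ and conditioned on $S_n\le1$ has density at most $4$ with respect to $\mu$ at time $n$. So $\delta_zP_0^n$ is within $\varepsilon/2$ of a law with $M_2\le4$. Apply Theorem 1 to that law with accuracy $\varepsilon/2$. The two stages together have the stated cost. ∎

## 7. Discussion and open problems

*Optimality.* We prove no matching lower bound. The first term of Theorem 2 is the size of a sum of $n$ independent errors of size $\bar h^2\sqrt d$. This suggests that a rejection-free epoch cannot cost less than $\kappa^{2/3}d^{1/3}$ in the worst case, but it is not a proof. The term $\kappa^{3/4}d^{1/4}$ dominates only when $d<\kappa$, and we do not know whether it is needed there.

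*Cold starts.* The burn-in uses high friction, which causes the larger powers of $\kappa$ in Corollary 2.2. To obtain the rate of Theorem 1 from a Gaussian start by this method, one would need a version of Theorem 2 far from equilibrium.

*Combining cancellation with regularity.* Theorem 1 uses either cancellation or a Lipschitz Hessian. Using both at once might lower the term $\sqrt{l_Hd}$ while keeping $\sqrt\kappa\,d^{1/4}$.
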